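# Distributionally Robust Linear Regression Over Any Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression against an adversary who weights $m$ groups by a vector from an arbitrary compact convex set $Q\subset\mathbb R^m_{\ge0}$. When $Q$ is the simplex and the design has rank $d$, Manoj and Patel reach relative error $\varepsilon$ with $\widetilde O(\min\{d,m\}^{1/3}\varepsilon^{-2/3})$ linear system solves. We show that their bound holds for every $Q$. We also improve its rank-dependent half to $\widetilde O((d/\varepsilon)^{1/3})$, using only polylogarithmically many distinct matrices. The algorithm adapts block Lewis weights to $Q$ and moves them towards the adversary's optimal weighting. At high accuracy the choice of $Q$ does matter: for an explicit polytope and $\varepsilon=d^{-2}$, deterministic algorithms need $\widetilde\Omega(d)$ solves, whereas $\widetilde O(\sqrt d)$ suffice for a simplex of the same size.

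## 1 Introduction

A linear model trained on several data sources may later face a different mixture of them. Let group $i\in[m]$ have design $A_i\in\mathbb R^{n_i\times d}$, responses $b_i$, and loss $\ell_i(x)=|A_ix-b_i|^2$, where $|\cdot|$ is the Euclidean norm. Write $A$ and $b$ for the stacked data. Manoj and Patel [MP26] protect against all mixtures by minimizing $\max_i\ell_i(x)$. They also treat $\ell_p$ interpolations between this objective and the average loss.

Often only some mixtures are plausible. Given a nonempty compact convex *ambiguity set* $Q\subset\mathbb R^m_{\ge0}$, the problem becomes

$$\mathsf{OPT}=\min_x F(x),\qquad F(x)=\max_{q\in Q}\sum_{i=1}^m q_i\ell_i(x).\tag{1.1}$$

This covers both objectives of [MP26], up to taking powers. It also covers conditional value at risk (CVaR), divergence and Wasserstein balls over the groups, and moment constraints. We ask: *does any ambiguity set make regression harder than the worst-group objective does?* The available methods do not settle this.

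**The softmax pays for the vertices of $Q$.** One can run [MP26] with a group for each vertex. Their bound grows polynomially with the logarithm of the number of groups, and a CVaR polytope can have $2^{\Omega(m)}$ vertices.

**Preconditioned acceleration is slower.** Rounding the norm by an ellipsoid and applying smoothing and acceleration gives about $\sqrt d/\varepsilon$ iterations.

**Barriers for $Q$ couple the groups.** The Newton systems of an interior point method then no longer have the form $A^\top BA$ with block-diagonal $B$.

### 1.1 Our Results

Throughout, $d=\operatorname{rank}(A)$ and $0<\varepsilon\le1$. Let $M_w=\sum_iw_iA_i^\top A_i$.

**Theorem 1 (Dependence on the rank).** *For every $Q$, Algorithm 1 with trace scores returns, with probability $0.99$, a point $\hat x$ with $F(\hat x)\le(1+\varepsilon)\mathsf{OPT}$. It uses*
$$O\big((d/\varepsilon)^{1/3}\log^{13/3}(2md/\varepsilon)\big)$$
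*linear system solves in matrices $M_w$. Only $O(\log^2(2m/\varepsilon))$ distinct matrices occur.*

**Theorem 2 (Dependence on the number of groups).** *For every $Q$, Algorithm 1 with counting scores deterministically returns such a point using*
$$O\big(m^{1/3}\varepsilon^{-2/3}\log^{6}(2m/\varepsilon)\big)$$
*linear system solves in matrices $M_w$.*

We prove both theorems in Section 5. Together they extend the worst-group bound of [MP26] to every ambiguity set, and Theorem 1 improves that bound even for the simplex.

| Method | Ambiguity set | Solves |
|---|---|---|
| Log barrier [NN94] | simplex | $m^{1/2}$ |
| Weighted path following [LS19] | simplex, $n_i=1$ | $d^{1/2}$ |
| Ball acceleration [CJJ+20, JLS22] | simplex, $n_i=1$ | $d^{1/3}\varepsilon^{-2/3}$ |
| Block Lewis weights [MP26] | simplex | $\min\{d,m\}^{1/3}\varepsilon^{-2/3}$ |
| **Theorem 1** | **any** | $d^{1/3}\varepsilon^{-1/3}$ |
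| **Theorem 2** | **any** | $m^{1/3}\varepsilon^{-2/3}$ |

*Table 1: Upper bounds, omitting logarithmic factors.*

**Remark 1.1 (What is counted).** As in [MP26], we count linear system solves, each accompanied by $O(1)$ products with $A$ and $A^\top$. Between solves we exactly optimize convex functions that involve $Q$ and access $A$ only through vectors already computed. In these problems $x$ is confined to a subspace. Its dimension is $\widetilde O((d/\varepsilon)^{1/3})$ in Theorem 1, and three in Theorem 2 when $\varepsilon\ge1/m$. Their arithmetic cost depends on how $Q$ is given, and we make no running time claim.

**Remark 1.2 (Overlapping groups).** Let $\mathcal S$ be any family of nonempty subsets of the $n$ rows. Make each row a group, and let $Q$ be the convex hull of the uniform distributions on members of $\mathcal S$. Theorem 1 then approximately minimizes the worst mean squared error over $\mathcal S$ with $(d/\varepsilon)^{1/3}\operatorname{polylog}(n/\varepsilon)$ solves, even if $\mathcal S$ is exponentially large.

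**Where the ambiguity set matters.** For the lower bound, the algorithm knows $Q$, $b$ and $d$. A *solve* submits a positive definite $B$ and a vector $h$, and receives $A(A^\top BA)^{-1}A^\top h$. The algorithm outputs its predictions $A\hat x$. Our algorithms and the log barrier method run in this model by storing $Az$ in place of each vector $z$.

**Theorem 3 (No interior point speedup in general).** *There is a constant $c>0$ with the following property. For each power of two $m\ge2$, there is a polytope $Q$ in the simplex such that, for $\varepsilon\le1/2$, every deterministic $(1+\varepsilon)$-approximation algorithm for instances with $n_i=1$ and $d=m/2$ needs at least*
$$\big\lfloor c\min\{m,\ \varepsilon^{-1/2}/\log^2m\}\big\rfloor$$
*solves. This holds even if each $B$ may be block-diagonal for any partition of the rows into blocks of size at most $m/4$.*

We prove this in Section 6. At $\varepsilon=d^{-2}$ the bound is $\widetilde\Omega(d)$. On these instances the rate of Theorem 1 is attained deterministically (Remark 5.3). So, for deterministic algorithms, neither exponent in $d^{1/3}\varepsilon^{-1/3}$ can be lowered while the other is kept.

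### 1.2 Prior Results, Connections, and Open Problems

**Regression by linear system solves.** The closest work is [MP26], which builds on [CJJ+20, JLS22]. Related reweighting methods appear in [EV19, ENV25]. For the $\ell_p$ interpolants with fixed $p$, the high-accuracy algorithm of [MP26] is faster than our general one. Methods for CVaR and divergence balls with general convex losses [LCDS20, CH22] have rates that depend on Lipschitz constants and diameters.

**Lewis weights and optimal design.** Block Lewis weights were developed in [MO25]. Our initial weights approximately satisfy the Kiefer–Wolfowitz condition [KW60] for a D-optimal design constrained to $Q$. Our update is a damped relative of the multiplicative iteration in [CCLY19]. Maintaining Lewis weights along a path is an idea of Lee and Sidford [LS19].

**Subspace methods and matrix games.** Enforcing orthogonality of gradients by subspace minimization goes back to Nemirovski; see [NY83, NZ05]. Conjugate gradients has a cube-root rate under a trace bound [SW09]. Karmarkar, O'Carroll and Sidford [KOS26] solve $\ell_2$–$\ell_1$ games with $\widetilde O(\varepsilon^{-2/3})$ matrix-vector products, matching [KS24], and Ouyang [Ouy26] obtains a related $1/T^3$ rate on the $\ell_1$ ball. After Lewis preconditioning, [KOS26] gives $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ products for $\ell_\infty$ regression. Like that work, our Lemma 5.1 combines a Frobenius norm budget with a decomposition of time into scales.

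**Open problems.** We do not know whether Theorem 2 can be improved to $(m/\varepsilon)^{1/3}$, or whether Theorem 3 holds for randomized algorithms. It also remains open whether the exponent $1/3$ holds for every $Q$ when squared errors are replaced by absolute errors.

### 1.3 Paper Outline

Section 2 describes the algorithm. Section 3 constructs the weights and reduces each stage to finding an *improving triple*. Section 4 introduces the smooth objective used in a stage. Section 5 finds improving triples and proves Theorems 1 and 2. Section 6 proves Theorem 3.

## 2 Technical Overview

**Notation.** Let $r(x)=Ax-b$. A subscript $i$ on a vector in residual space selects its $i$th block, and $\|r\|_q^2=\sum_iq_i|r_i|^2$. For a matrix $M$, write $\|z\|_M^2=z^\top Mz$. Quotients and inequalities in $\mathbb R^m$ are coordinatewise. Put
$$N(a)=\max_{q\in Q}\langle q,a\rangle .$$
This function is sublinear and monotone on $\mathbb R^m$, and $F=N\circ\ell$.

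Delete the groups on which all of $Q$ vanishes, and rescale the others so that $\max_{q\in Q}q_i=1$. Assume $A$ has full column rank, by restricting to its row space. Averaging the $m$ coordinate maximizers gives $w^\circ\in Q$ with $w^\circ_i\ge1/m$. Hence the ordinary least squares solution $x^\circ$ satisfies $F(x^\circ)\le m\,\mathsf{OPT}$.

For positive $w\in Q$, let $x_w$ minimize $\langle w,\ell(x)\rangle$, and let $g(w)$ be the minimum. Then
$$\langle w,\ell(x)\rangle=g(w)+\|x-x_w\|_{M_w}^2,\qquad g(w)\le\mathsf{OPT}.\tag{2.1}$$
Fix
$$k=\lceil6\log_2(4m/\varepsilon)\rceil,\qquad\theta=1/(4k).$$
Note that $k\ge12$ and $m^{1/k}\le2$.

### 2.1 Choosing the Geometry

For the simplex, normalized block Lewis weights satisfy $\operatorname{tr}(M_w^{-1}M_q)\le d$ for every distribution $q$. We impose this condition, approximately, for $q\in Q$.

As the error $\delta$ falls, we relax the condition for those $q$ that are poor responses to the current $x$. This lets $w$ become nearly optimal for the adversary. By (2.1), the optimum then lies within $O(\sqrt\delta)$ of $x$ in the $M_w$ norm. This shrinking radius improves $\varepsilon^{-2/3}$ to $\varepsilon^{-1/3}$.

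### 2.2 Solving One Stage

We smooth the objective by allowing each residual to move slightly at a $k$th-power cost. We then minimize over the span of the preconditioned gradients seen so far.

The search directions are orthonormal, so Bessel's inequality limits their total effect on each group. A maximal inequality limits the movement of the dual variables. These two bounds control the sum of the gradient norms, with no need for Hessian stability. Since the gradients are orthogonal, some average of $T$ of them has norm of order $T^{-3/2}$.

### 2.3 The Algorithm

The vector $\tau$ and improving triples are defined in Section 3.

> **Algorithm 1.**
> 1. Set $w=w^\circ$. Repeat $\lceil\ln m/(2\theta)\rceil$ times: compute $\tau$, let $q$ maximize $\sum_i\tau_i\ln q_i$ over $Q$, and set $w\leftarrow(1-\theta)w+\theta q$.
> 2. Set $x=x^\circ$ and $\delta=2F(x^\circ)$.
> 3. While $\delta>\varepsilon g(w)$: compute $\tau$, find an improving triple $(x',q,V)$, and set
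> $$x\leftarrow(1-\theta)x+\theta x',\qquad w\leftarrow(1-\theta)w+\theta q,\qquad\delta\leftarrow(1-\theta/2)\delta.$$
> 4. Return $x$.

## 3 Lewis Weights for an Ambiguity Set

We use one of two families of scores, each with a total $D$:

- *Trace scores:* $\sigma_i(w)=\operatorname{tr}(A_iM_w^{-1}A_i^\top)+1/(mw_i)$, with $D=d+1$.
- *Counting scores:* $\sigma_i(w)=1/w_i$, with $D=m$.

In both cases $\langle w,\sigma(w)\rangle=D$. Moreover, $w'\ge aw$ with $a>0$ implies $\sigma(w')\le\sigma(w)/a$.

The algorithm uses estimates $\sigma\le\hat\sigma\le2\sigma$, with $\hat\sigma=\sigma$ for counting scores. We assume $2^{-k}\le w_i\le1$, which Lemma 3.5 verifies. Define
$$s_i(w)=\sigma_i(w)w_i^{-1/k},\qquad\tau_i=64k\,\hat\sigma_iw_i^{1-1/k},\qquad L=2048kD.$$
Writing $s=s(w)$, we have
$$\sigma\le s\le2\sigma,\qquad64k\,w_is_i\le\tau_i\le128k\,w_is_i,\qquad\sum_i\tau_i\le L/8.\tag{3.1}$$

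### 3.1 Updating the Weights

The factor $w_i^{-1/k}$ makes $s_i$ fall whenever $w_i$ grows substantially. This gives the following coordinatewise bound.

**Lemma 3.1.** *For every positive $q$, the vector $w^+=(1-\theta)w+\theta q$ satisfies*
$$s(w^+)\le(1-2\theta)s(w)+\theta\,\tau/q.$$

*Proof.* Fix $i$ and let $a=q_i/w_i$. Since $\sigma(w^+)\le\sigma(w)/(1-\theta)$, by (3.1) it suffices to show
$$(1-\theta)^{-1}(1-\theta+\theta a)^{-1/k}\le1-2\theta+64k\theta/a.$$
If $a\le8k$, the left side is at most $(1-\theta)^{-2}\le1+6\theta$, and the right side is at least $1+6\theta$. If $a>8k$, then $1-\theta+\theta a\ge e$. The left side is then at most $e^{-4\theta}/(1-\theta)\le(1-3\theta)/(1-\theta)\le1-2\theta$. ∎

### 3.2 Following the Path

**Definition 3.2.** A pair $(x,w)$ with $w\in Q$ is *$\delta$-centered* if
$$N\big(\ell(x)+(\delta/L)s(w)\big)\le g(w)+\delta.$$

By (2.1), such a pair satisfies $F(x)\le g(w)+\delta$ and $\|x-x_w\|_{M_w}^2\le\delta$.

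**Definition 3.3.** Let $(x,w)$ be $\delta$-centered. A triple $(x',q,V)$, with $q\in Q$ positive and $V\in\mathbb R$, is *improving* if
$$N\big(\ell(x')+(\delta/L)(\tau/q-s)\big)\le V+\delta/4,\tag{P}$$
$$\langle q,\ell(x+z)\rangle+\tfrac1{16}\|z\|_{M_w}^2\ge V-\delta/8\quad\text{for all }z.\tag{D}$$

Condition (P) is preserved under convex combinations of triples, because $\ell_i$ and $1/q_i$ are convex.

**Lemma 3.4.** *An update in Step 3 turns a $\delta$-centered pair into a $(1-\theta/2)\delta$-centered pair $(x^+,w^+)$.*

*Proof.* Convexity and Lemma 3.1 give
$$\ell(x^+)+\tfrac\delta Ls(w^+)\le(1-\theta)\big(\ell(x)+\tfrac\delta Ls\big)+\theta\big(\ell(x')+\tfrac\delta L(\tau/q-s)\big).$$
So $N$ of the left side is at most $(1-\theta)(g(w)+\delta)+\theta(V+\delta/4)$.

For any $z$, put $a=\|x+z-x_w\|_{M_w}^2$, so that $\|z\|_{M_w}^2\le2a+2\delta$. By (2.1) and (D),
$$\langle w^+,\ell(x+z)\rangle\ge(1-\theta)(g(w)+a)+\theta(V-\delta/4-a/8).$$
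Thus $g(w^+)\ge(1-\theta)g(w)+\theta(V-\delta/4)$, and
$$N\big(\ell(x^+)+\tfrac\delta Ls(w^+)\big)\le g(w^+)+(1-\theta/2)\delta.$$
Decreasing the coefficient of $s(w^+)$ preserves this inequality. ∎

**Lemma 3.5.** *Given improving triples, Algorithm 1 stops after $O(k^2)$ updates with $F(x)\le(1+\varepsilon)\mathsf{OPT}$. All its weights lie in $[2^{-k},1]$.*

*Proof.* Let $J_1=\lceil\ln m/(2\theta)\rceil$ and $J_2=\lceil(2/\theta)\ln(4m/\varepsilon)\rceil$. The weights stay in $Q$, so they are at most one. During the first $J_1+J_2$ updates they are at least
$$m^{-1}e^{-2\theta(J_1+J_2)}\ge(4m/\varepsilon)^{-6}\ge2^{-k}.$$

In Step 1, optimality of $q$ gives $N(\tau/q)=\sum_i\tau_i\le L/8$. Lemma 3.1 then yields
$$N(s(w^+))\le(1-2\theta)N(s(w))+\theta L/8.$$
Initially $N(s)\le2\sum_i\sigma_i(w^\circ)\le2mD$. So Step 1 ends with $N(s)\le2D+L/16\le L/2$, and the pair in Step 2 is $\delta$-centered.

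By Lemma 3.4, after $J_2$ further updates we would have $\delta\le\varepsilon\mathsf{OPT}/2$ and $g(w)\ge\mathsf{OPT}-\delta\ge\mathsf{OPT}/2$. The loop therefore stops by then. On exit, $F(x)\le g(w)+\delta\le(1+\varepsilon)\mathsf{OPT}$. ∎

## 4 Smoothing the Objective Within a Stage

Fix a $\delta$-centered pair $(x,w)$ with $\delta>\varepsilon g(w)$. Set
$$M=M_w,\qquad U=g(w)+\delta,\qquad\Delta=k\delta,\qquad\alpha^2=\frac{\delta^2}{200LU},\qquad R=\frac{k\Delta}\alpha.$$
Then $1\le U/\delta\le2/\varepsilon$ and $R^2=200k^4LU=\Theta(k^5DU)$. Define
$$\Phi(\rho)=\max_{q\in Q}\Big\{\|\rho\|_q^2+\frac\delta L\sum_i\tau_i\ln\frac{q_i}{w_i}\Big\}.$$
The maximizer $q$ is unique and positive. Hence $\Phi$ is convex and differentiable, with $\nabla_i\Phi(\rho)=2q_i\rho_i$. The objective for this stage is
$$J(z,v)=\tfrac1{16}\|z\|_M^2+\Delta\sum_i|v_i|^k+\Phi\big(r(x+z)-e(v)\big),\qquad e(v)_i=\alpha\sqrt{\hat\sigma_i}\,v_i.$$

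**Lemma 4.1.** *We have $J(0,0)-\inf J\le2\Delta$. If $J(z,v)\le J(0,0)$, then*
$$\sum_i|v_i|^k\le4\qquad\text{and}\qquad\Phi(r(x))-\Phi\big(r(x+z)-e(v)\big)\le2\Delta.$$

*Proof.* Use $\ln a\le a/(128k)+\ln(128k)$ together with (3.1) and centeredness. This gives
$$J(0,0)=\Phi(r(x))\le g(w)+\delta+\tfrac\delta8\ln(128k)\le g(w)+\Delta.$$
For a lower bound, take $q=w$ in the definition of $\Phi$. Since $\|e(v)\|_w^2\le2D\alpha^2\max_i|v_i|^2$,
$$\Phi\big(r(x+z)-e(v)\big)\ge g(w)-2\sqrt{g(w)}\,\|e(v)\|_w\ge g(w)-\delta\max_i|v_i|.$$
As $\max_i|v_i|\le1+\sum_i|v_i|^k$, it follows that
$$J(z,v)\ge g(w)-\delta+\tfrac\Delta2\sum_i|v_i|^k+\tfrac1{16}\|z\|_M^2.$$
This proves the first two claims. In particular $\max_i|v_i|\le2$, and the last claim follows from the two bounds on $\Phi$. ∎

### 4.1 Calculus for the Penalty

We measure movement of $v$ through the Mazur map $\xi(a)=|a|^{k/2-1}a$, applied to each block.

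**Lemma 4.2.** *For all vectors $a,b$,*
$$|a|^k-|b|^k-k|b|^{k-2}\langle b,a-b\rangle\ge\tfrac12|\xi(a)-\xi(b)|^2,\tag{4.1}$$
$$\big||a|^{k-2}a-|b|^{k-2}b\big|\le2\max\{|\xi(a)|,|\xi(b)|\}^{1-2/k}\,|\xi(a)-\xi(b)|.\tag{4.2}$$

*Proof.* With $|a|$ and $|b|$ fixed, both sides of (4.1) are affine in the cosine of the angle between $a$ and $b$. At cosine $-1$, the left side is at least $|a|^k+|b|^k$, which suffices. At cosine $1$, the left side minus $|\xi(a)-\xi(b)|^2$ equals
$$(k-2)|b|^k+2(|a||b|)^{k/2}-k|a||b|^{k-1}.$$
This is nonnegative by the weighted AM–GM inequality.

For (4.2), note that $|a|^{k-2}a=|\xi(a)|^{1-2/k}\xi(a)$. The Jacobian of $\xi\mapsto|\xi|^{1-2/k}\xi$ has norm at most $2|\xi|^{1-2/k}$. ∎

### 4.2 Facts About Subspace Minimizers

Given a linear subspace $E\subset\mathbb R^d$, let $(z,v)$ minimize $J$ subject to $z\in E$. Let $\rho=r(x+z)-e(v)$, let $q$ attain $\Phi(\rho)$, and put
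$$V=\|\rho\|_q^2,\qquad y_i=2q_i\rho_i,\qquad\gamma=\tfrac18Mz+A^\top y.$$
The optimality conditions are
$$\gamma\perp E,\qquad y_i=R\,\hat\sigma_i^{-1/2}|v_i|^{k-2}v_i.\tag{4.3}$$
Lemma 4.1 applies to $(z,v)$ because $0\in E$.

**Lemma 4.3.** *Every subspace minimizer has the following properties.*

1. *For all $z'\in\mathbb R^d$,*
$$\langle q,\ell(x+z')\rangle\ge V+\langle\gamma,z'\rangle-\tfrac1{32}\|z'\|_M^2+\|r(x+z')-\rho\|_q^2.$$
2. *$V\le U$ and $\|r(x)-\rho\|_q^2\le2\Delta$.*
3. *The triple $(x+z,q,V)$ satisfies* (P).
4. *For all $z'\in E$ and all $v'$,*
$$J(z',v')-J(z,v)\ge\tfrac1{16}\|z'-z\|_M^2+\tfrac\Delta2|\xi(v')-\xi(v)|^2.$$

*Proof.* (1) Expanding around $\rho$ gives
$$\langle q,\ell(x+z')\rangle=V+\langle y,A(z'-z)+e(v)\rangle+\|r(x+z')-\rho\|_q^2.$$
By (4.3), $\langle y,e(v)\rangle\ge0$ and
$$\langle A^\top y,z'-z\rangle=\langle\gamma,z'\rangle+\tfrac18\big(\|z\|_M^2-z^\top Mz'\big)\ge\langle\gamma,z'\rangle-\tfrac1{32}\|z'\|_M^2.$$

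(2) Taking $z'=0$ gives $V+\|r(x)-\rho\|_q^2\le\langle q,\ell(x)\rangle\le U$. Also, by Lemma 4.1,
$$\langle q,\ell(x)\rangle-V\le\Phi(r(x))-\Phi(\rho)\le2\Delta.$$

(3) Optimality of $q$ and (3.1) give
$$N\big((|\rho_i|^2)_i+\tfrac\delta L\tau/q\big)=V+\tfrac\delta L\sum_i\tau_i\le V+\delta/8.$$
Let $\zeta=\delta/(16U)$. Since $|e(v)_i|^2\le8\alpha^2s_i$ and $1+1/\zeta\le17U/\delta$,
$$\ell_i(x+z)\le(1+\zeta)|\rho_i|^2+(1+1/\zeta)|e(v)_i|^2\le(1+\zeta)|\rho_i|^2+\tfrac\delta Ls_i.$$
The left side of (P) is therefore at most $(1+\zeta)(V+\delta/8)\le V+\delta/4$.

(4) The derivative of $J$ at $(z,v)$ vanishes in the direction $(z'-z,v'-v)$. Add the Bregman divergences of the three terms of $J$, using (4.1) and convexity of $\Phi$. ∎

## 5 Minimizing the Robust Loss

By Lemma 4.3(3), every average of triples from subspace minimizers satisfies (P). It remains to choose subspaces so that some average satisfies (D). A subscript $t$ denotes the quantities of Section 4.2 for a subspace $E_t$. We write $\xi_t=\xi(v_t)$ and $J_t=J(z_t,v_t)$. Below, $C$ is a sufficiently large absolute constant.

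### 5.1 One Matrix per Stage

**Lemma 5.1.** *Suppose that $\sum_{t=1}^T|A_iu_t|^2\le\chi\hat\sigma_i$ for every $i$ and all $M$-orthonormal $u_1,\dots,u_T$. If*
$$T^3\ge C\chi k^5(D/\varepsilon)\log^2(2T),$$
*then $T+1$ solves in $M$ yield an improving triple.*

*Proof.* Take $E_0=\{0\}$ and $E_{t+1}=E_t+\operatorname{span}(M^{-1}\gamma_t)$. If some $\gamma_t$ vanishes, its triple is improving by Lemma 4.3. Otherwise set
$$\beta_t=\|\gamma_t\|_{M^{-1}},\qquad u_t=M^{-1}\gamma_t/\beta_t.$$
By (4.3), $u_t$ is $M$-orthogonal to $E_t$, so the $u_t$ are $M$-orthonormal.

**Movement of the blocks.** For $t'<t$, Lemma 4.3(4) gives
$$|\xi_t-\xi_{t'}|^2\le2(J_{t'}-J_t)/\Delta.$$
By Lemma 4.1, the squared increments over any family of nonoverlapping time intervals therefore sum to at most $4$. Define
$$S_i=\Big(\sum_{t=1}^T|\xi_{t,i}-\xi_{t-1,i}|^2\Big)^{1/2},\qquad X_i=\max_{0\le t\le T}|\xi_{t,i}|.$$
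Then $|S|\le2$.

We bound $X$ by the Rademacher–Menshov argument. Each interval $[0,t]$ is a union of dyadic intervals, at most one of each length. Hence
$$X_i\le|\xi_{0,i}|+\sum_{j=0}^{\lfloor\log_2T\rfloor}\Big(\sum_{1\le l\le T/2^j}|\xi_{l2^j,i}-\xi_{(l-1)2^j,i}|^2\Big)^{1/2}.$$
As a vector indexed by $i$, each term has norm at most $2$. For the first term this is Lemma 4.1. Thus $|X|\le4\log_2(2T)$.

**Summing the gradient norms.** For $t\ge1$, the vector $u_t$ is orthogonal to both $\gamma_{t-1}$ and $M(z_t-z_{t-1})$. Therefore
$$\beta_t=\langle\gamma_t-\gamma_{t-1},u_t\rangle=\sum_i\langle y_{t,i}-y_{t-1,i},A_iu_t\rangle.$$
Apply (4.2) and (4.3), then Cauchy–Schwarz in $t$, then Hölder's inequality in $i$:
$$\sum_{t=1}^T\beta_t\le2R\sqrt\chi\sum_iX_i^{1-2/k}S_i\le2R\sqrt\chi\,m^{1/k}|X|^{1-2/k}|S|\le32R\sqrt\chi\log_2(2T).$$

**Averaging.** Average the triples for $t=1,\dots,T$ with weights proportional to $\beta_t^{-2}$. Let $\bar\gamma$ be the same average of the gradients. Orthogonality and Hölder's inequality give
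$$\|\bar\gamma\|_{M^{-1}}^2=\Big(\sum_t\beta_t^{-2}\Big)^{-1}\le\frac{(\sum_t\beta_t)^2}{T^3}=O\Big(\frac{\chi k^5DU\log^2(2T)}{T^3}\Big).$$
By the choice of $T$, this is at most $\delta/64$. Hence $\langle\bar\gamma,z\rangle\ge-\delta/8-\|z\|_M^2/32$ for all $z$. Averaging Lemma 4.3(1) now gives (D). ∎

### 5.2 Changing the Matrix Within a Stage

Counting scores do not bound the traces of groups of large rank. We compensate by adding the adversary's past responses to the preconditioner.

**Lemma 5.2.** *With counting scores and $\varepsilon\ge1/m$, an improving triple can be found with $O(k^4m^{1/3}\varepsilon^{-2/3})$ solves.*

*Proof.* Let
$$T=\lceil Ck^4m^{1/3}(U/\delta)^{2/3}\rceil,\qquad\eta=\frac{256U}{\delta T}.$$
Since $U/\delta\le2m$, we have $T\ge64U/\delta$.

Start from $E_1=\{0\}$. Call $t$ *good* if $t\ge2$ and $|\xi_t-\xi_{t-1}|^2\le\eta$, and *bad* otherwise. Let $G_t$ be the sum of the gradients at good times up to $t$. Define
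$$\lambda_t=w+\frac1T\sum_{j<t}q_j,\qquad P_t=M_{\lambda_t},$$
and for $t\ge2$ take
$$E_t=\operatorname{span}\{z_{t-1},\ P_t^{-1}\gamma_{t-1},\ P_t^{-1}G_{t-1}\}.$$
We return the uniform average $(\bar x,\bar q,\bar V)$ of the $T$ triples.

Since $z_{t-1}\in E_t$, Lemmas 4.1 and 4.3(4) give
$$\sum_{t\ge2}|\xi_t-\xi_{t-1}|^2\le4,\qquad\sum_{t\ge2}\|z_t-z_{t-1}\|_M^2\le32\Delta.\tag{5.1}$$
So the number of bad times is at most $1+4/\eta\le\delta T/(32U)$.

**The gradient sum is small.** By (4.3),
$$R^2w_i|v_{t,i}|^{2k-2}=|y_{t,i}|^2\le4V_tq_{t,i}\le4Uq_{t,i}.$$
As $R^2\ge4mU$, this implies $\lambda_{t,i}\ge w_i\big(1+m|v_{t-1,i}|^{2k-2}/T\big)$ for $t\ge2$. Using $Z^a\le1+Z^2$ for $Z\ge0$ and $a\in[0,1]$, we obtain
$$\frac{w_i|\xi_{t-1,i}|^{2-4/k}}{\lambda_{t,i}}=\frac{w_i|v_{t-1,i}|^{k-2}}{\lambda_{t,i}}\le(T/m)^{\frac{k-2}{2k-2}}\le2\sqrt{T/m}.$$
Let $t$ be good and put $h_i=|\xi_{t,i}-\xi_{t-1,i}|$. Distinguishing whether $h_i^2\ge2^{-k}$ shows that $h_i^{2-4/k}\le4\eta+1/m$. So (4.2) gives
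$$\sum_i\frac{|y_{t,i}-y_{t-1,i}|^2}{\lambda_{t,i}}\le8R^2\sum_i\frac{w_i}{\lambda_{t,i}}\big(|\xi_{t-1,i}|^{2-4/k}+h_i^{2-4/k}\big)h_i^2=O\big(R^2(\sqrt{T/m}+\eta)\big)\sum_ih_i^2.$$
The left side is an upper bound on $\|A^\top(y_t-y_{t-1})\|_{P_t^{-1}}^2$.

In the $P_t^{-1}$ inner product, $\gamma_t$ is orthogonal to $\gamma_{t-1}$ and to $G_{t-1}$. Also $M\preceq P_{t-1}\preceq P_t\preceq P$, where $P=M+M_{\bar q}$. Induction and (5.1) yield
$$\|G_T\|_{P^{-1}}^2\le\sum_{t\text{ good}}\|\gamma_t\|_{P_t^{-1}}^2\le\sum_{t\text{ good}}\|\gamma_t-\gamma_{t-1}\|_{P_t^{-1}}^2=O\big(k^5U(\sqrt{mT}+m\eta)\big).\tag{5.2}$$
The $O(\Delta)$ contribution of the terms $M(z_t-z_{t-1})/8$ is absorbed here, since $\Delta\le kU$.

**Verifying (D).** Let $\kappa=1/(64k)$. By Lemma 4.3(2),
$$\|r(x+z)-\rho_t\|_{q_t}^2\ge\kappa\|r(x+z)-\rho_t\|_{q_t}^2\ge\tfrac\kappa2\|Az\|_{q_t}^2-\delta/32.$$
At good times, substitute this into Lemma 4.3(1). At bad times, use instead
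$$\langle q_t,\ell(x+z)\rangle\ge\tfrac12\|Az\|_{q_t}^2-U\ge V_t-2U+\tfrac12\|Az\|_{q_t}^2.$$
Averaging over $t$ gives
$$\langle\bar q,\ell(x+z)\rangle+\tfrac1{16}\|z\|_M^2\ge\bar V-\frac{3\delta}{32}+\frac{\langle G_T,z\rangle}T+\frac\kappa2\|z\|_P^2\ge\bar V-\frac{3\delta}{32}-\frac{\|G_T\|_{P^{-1}}^2}{2\kappa T^2}.$$
By (5.2), the last term is
$$O\Big(\frac{k^6U\sqrt m}{T^{3/2}}+\frac{k^6U^2m}{\delta T^3}\Big).$$
This is at most $\delta/32$ by the choice of $T$, which proves (D). ∎

### 5.3 Analysis of Algorithm 1

*Proof of Theorem 1.* We first estimate the trace scores. Let $W$ be diagonal with value $w_i$ on block $i$. For a standard Gaussian vector $h$,
$$\mathbb E\,|A_iM_w^{-1}A^\top W^{1/2}h|^2=\operatorname{tr}(A_iM_w^{-1}A_i^\top).$$
One solve gives one sample for every $i$. Use $O(k)$ fresh samples at each update. By Bernstein's inequality for Gaussian quadratic forms and a union bound, with probability $0.99$ all $O(mk^2)$ sample means are within a factor $1\pm1/3$ of their expectations. Multiplying by $3/2$ and adding $1/(mw_i)$ gives valid estimates $\hat\sigma_i$.

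By Bessel's inequality, Lemma 5.1 applies with $\chi=1$. Each stage thus takes $O((d/\varepsilon)^{1/3}\log^{7/3}(2md/\varepsilon))$ solves, including the one that computes $g(w)$. All of them are in the single matrix $M_w$. Lemma 3.5 completes the proof. ∎

*Proof of Theorem 2.* If $\varepsilon\ge1/m$, combine Lemmas 3.5 and 5.2. Otherwise, note that $|A_iu|^2\le\|u\|_M^2/w_i$, so Lemma 5.1 applies to counting scores with $\chi=T$. A stage then takes $O(k^{7/2}\sqrt{m/\varepsilon})$ solves. In this range $\sqrt{m/\varepsilon}\le m^{1/3}\varepsilon^{-2/3}$, and Lemma 3.5 again completes the proof. ∎

**Remark 5.3.** If every $n_i=1$, then $\operatorname{tr}(A_iM_w^{-1}A_i^\top)\le1/w_i$. Counting scores then satisfy Lemma 5.1 with $\chi=1$. This gives a deterministic algorithm with $\widetilde O((m/\varepsilon)^{1/3})$ solves.

## 6 A Hard Ambiguity Set

This section is independent of Sections 3–5 and reuses some letters. We give a resisting oracle argument in the style of [NY83].

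Let $H$ be the $m\times m$ Sylvester Hadamard matrix, scaled to be orthogonal. It is symmetric and has trace zero. Let $E_\pm$ be its $\pm1$ eigenspaces. Take $b=-\mathbf1$ and
$$Q=\{\mathbf1/m+p':\ p'\in E_+\cap\mathbf1^\perp,\ \|p'\|_\infty\le1/m\}.$$
The loss of a prediction vector $u=Ax$ is $f(u)=\max_{q\in Q}\sum_iq_i(1+u_i)^2$.

We first show that no permitted matrix $B$ can be well aligned with the splitting $E_+\oplus E_-$.

**Lemma 6.1.** *Let $B\succ0$ be block-diagonal with blocks of size at most $m/4$. Let $E'_\pm\subset E_\pm$ be subspaces of codimension at most $m/16$. Then there are $p\in E'_-$ and $p'\in E'_+$ with $\|p\|_\infty=\|p'\|_\infty=1$ and*
$$\|p\|_B\,\|p'\|_{B^{-1}}=\Omega(m/\log m).$$

*Proof.* Choose an orthonormal eigenbasis of $B$ that respects the blocks. Let $\Pi$ project onto the top $m/2$ eigenvectors, and let $\lambda$ be a median eigenvalue.

The matrix $S=2\Pi-I$ is block-diagonal, orthogonal and traceless. By Cauchy–Schwarz, a block of size $j$ contributes at most $(j/\sqrt m)\sqrt j\le j/2$ to $|\operatorname{tr}(HS)|$. Hence
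$$\operatorname{tr}\big(\Pi\tfrac{I-H}2\big)=\operatorname{tr}\big((I-\Pi)\tfrac{I+H}2\big)=\frac{m-\operatorname{tr}(HS)}4\ge\frac m8.$$
A standard Gaussian vector $p$ in $E'_-$ therefore has $\mathbb E|\Pi p|^2\ge m/16$. It also has $\mathbb E\|p\|_\infty^2=O(\log m)$. So some $p\in E'_-$ with $\|p\|_\infty=1$ satisfies $|\Pi p|^2=\Omega(m/\log m)$. The same argument gives $p'\in E'_+$ for $I-\Pi$. Finally, $\|p\|_B^2\ge\lambda|\Pi p|^2$ and $\|p'\|_{B^{-1}}^2\ge|(I-\Pi)p'|^2/\lambda$. ∎

*Proof of Theorem 3.* Let $T\ge1$ be the claimed bound, and suppose the algorithm makes fewer than $T$ solves. Treat its output $\hat u$ as one more query, with $B=I$ and $h=\hat u$.

**The invariant.** The adversary maintains orthogonal subspaces $\mathcal X$ and $\mathcal Y$, which will lie in $\operatorname{range}(A)$ and its orthogonal complement respectively. It also maintains
$$a\in-\varepsilon\mathbf1+(E_-\cap\mathbf1^\perp),\qquad q\in\mathbf1/m+(E_+\cap\mathbf1^\perp),\qquad a\perp\mathcal Y,\quad q\perp\mathcal X.$$
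These conditions imply $\langle a,q\rangle=-\varepsilon$. Initially both subspaces are zero, $a=-\varepsilon\mathbf1$ and $q=\mathbf1/m$. Each query adds at most one dimension to each subspace.

**Answering a query $(B,h)$.** Change coordinates by applying $B^{1/2}$ to $\mathcal X$ and $a$, and $B^{-1/2}$ to $\mathcal Y$, $q$ and $h$. This preserves all the inner products in the invariant. In these coordinates the required answer is the orthogonal projection of $h$ onto the transformed range of $A$. It is determined as soon as $h\in\mathcal X+\mathcal Y$.

Suppose $h\notin\mathcal X+\mathcal Y$. Let $\mathcal W=(\mathcal X+\mathcal Y)^\perp$, and let $e$ be the normalized projection of $h$ onto $\mathcal W$. Write the projections of $a$ and $q$ onto $\mathcal W$ as $a_0e+a'$ and $q_0e+q'$, with $a',q'\perp e$. Their inner product is $\langle a,q\rangle=-\varepsilon$, so
$$|a'||q'|\ge|a_0q_0+\varepsilon|.$$

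Apply Lemma 6.1 under the following linear constraints:

- $p\perp\mathbf1$, and $B^{1/2}p$ is orthogonal to $\mathcal X$, $\mathcal Y$, $e$ and $a'$.
- $p'\perp\mathbf1$, and $B^{-1/2}p'$ is orthogonal to $\mathcal X$, $\mathcal Y$, $e$ and $q'$.

For small $c$, each list has at most $2T+3\le m/16$ constraints. Put $K=\sqrt{2T\ln(2m)}$. In the original coordinates, update
$$a\leftarrow a\pm\frac{\sqrt{\varepsilon/2}}K\,p,\qquad q\leftarrow q\pm\frac1{mK}\,p',$$
with signs specified below. The invariant is preserved, and $a_0$ and $q_0$ do not change.

In the transformed coordinates, the lengths of the two increments have product $\Omega(\sqrt\varepsilon/(T\log^2m))$. For small $c$ this is at least $2\varepsilon$. The increments are orthogonal to $a'$ and $q'$ respectively. So, by Cauchy–Schwarz, the updated vectors satisfy
$$|a'||q'|\ge|a_0q_0+\varepsilon|+2\varepsilon\ge|a_0q_0-\varepsilon|.$$
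By the Schur complement criterion, this says that
$$\begin{pmatrix}1&a_0&-q_0\\a_0&a_0^2+|a'|^2&-\varepsilon\\-q_0&-\varepsilon&q_0^2+|q'|^2\end{pmatrix}\succeq0.$$
The lower right block is the Gram matrix of the projections of $a$ and $q$ onto $\mathcal W$. Since $\dim\mathcal W\ge3$, there is a unit vector $e'\in\mathcal W$ with $\langle e',a\rangle=a_0$ and $\langle e',q\rangle=-q_0$.

Add $e+e'$ to $\mathcal X$ and $e-e'$ to $\mathcal Y$. These two vectors are orthogonal to each other, the first is orthogonal to $q$, and the second is orthogonal to $a$. The invariant therefore holds, and now $h\in\mathcal X+\mathcal Y$. Answer with the $\mathcal X$-component of $h$, mapped back to the original coordinates.

**Choosing the signs.** We use Spencer's balancing rule [Spe77]. Suppose vectors of sup norm one arrive one at a time, and let $Z$ be their signed sum. For any $\nu>0$, one of the two signs multiplies $\sum_i\cosh(\nu Z_i)$ by at most $e^{\nu^2/2}$. With $\nu=\sqrt{2\ln(2m)/T}$, this keeps $\|Z\|_\infty\le K$ for $T$ steps. Applying the rule separately to the vectors $p$ and to the vectors $p'$ ensures
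$$\|a+\varepsilon\mathbf1\|_\infty^2\le\varepsilon/2\qquad\text{and}\qquad q\in Q.$$

**The final instance.** Choose $A$ of rank $m/2$ whose range contains $\mathcal X$ and $a$ and is orthogonal to $\mathcal Y$. It is consistent with every answer. The vector $a+\varepsilon\mathbf1$ is orthogonal to all of $Q$, so
$$\mathsf{OPT}\le f(a)\le(1-\varepsilon)^2+\varepsilon/2\le1-\varepsilon.$$
The last query ensures $\hat u\in\mathcal X+\mathcal Y$. If $\hat u$ is a valid prediction vector, it must lie in $\mathcal X$. Then $\langle q,\hat u\rangle=0$, and
$$f(\hat u)\ge\sum_iq_i(1+\hat u_i)^2\ge1>(1+\varepsilon)\mathsf{OPT}.$$
The algorithm therefore fails on this instance. ∎
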